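# Computational Guarantees for Robust Deep Learning: Trading Samples for Time in Norm-Constrained Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle inequalities show that Lipschitz losses protect neural networks against heavy tails, but they do not account for the cost of training. We prove a tradeoff between data and computation that holds at every depth and width. The benchmark consists of feedforward networks with coordinatewise Lipschitz activations vanishing at zero and a bounded product of Frobenius norms and Lipschitz constants. The loss may be any Lipschitz function, convex or not. The covariates need a finite moment of some order $p>1$, and the responses are arbitrary. For every $\theta\in[0,1]$, an improper learner reaches expected normalized excess risk $\varepsilon$ from $\exp(\varepsilon^{-\theta-o(1)})$ samples in time $d\exp(\varepsilon^{-(2-\theta)-o(1)})$, where $d$ is the input dimension. A sequential version holds under arbitrary dependence. In the statistical-query model, these exponents are optimal for the worst-case loss and activation. For ReLU networks with the absolute or Huber loss, we prove a weaker lower bound, and a gap remains.

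## 1 Introduction

Robust losses let a network be fitted to data whose tails cannot be trusted. Anonymous (2027) makes this precise for networks with bounded Frobenius norms. If the loss is Lipschitz and the covariates have a finite $p$-th moment, $p\in(1,2]$, then empirical risk minimization has excess risk of order $n^{-(p-1)/p}$, whatever the noise. That result concerns an exact minimizer of a nonconvex objective on independent data. Optimization error and dependence are left open.

Once computation is counted, the sample size $n$ and the running time $T$ must be considered together. More data permit a looser relaxation of the network class, and a looser relaxation can be faster to search. We quantify this exchange and show that its exponents do not deteriorate with depth. We make three contributions.

1. *A sample–time tradeoff at every depth.* For norm-constrained networks and Lipschitz losses, we reach expected normalized excess risk $\varepsilon$ along the curve
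$$\log n\cdot\log (T/d)=\varepsilon^{-2-o(1)},\qquad \varepsilon^{-o(1)}\le \log n\le\varepsilon^{-1-o(1)}.$$
The learner is improper, meaning that its output need not be a network. It does not know the depth, widths, or activations.
2. *Nonconvex losses, heavy tails, and dependence.* The guarantee follows from a regret bound for every fixed data sequence. It covers redescending losses and needs no condition on the responses. Its sequential form needs no mixing or stationarity.
3. *Sharpness of the exponents.* In the statistical-query model, the curve cannot be improved uniformly over the losses and activations that we allow; see Section 5.

**Literature comparison.** Kernel methods use many samples to save time. Building on Shalev-Shwartz et al. (2011), Goel et al. (2017) learn one ReLU on the sphere, under convex losses, with $2^{O(1/\varepsilon)}\mathrm{poly}(d)$ samples and time. They handle deeper networks by composing polynomial approximations, following Zhang et al. (2016), so the power of $1/\varepsilon$ in the exponent grows with depth.

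Search methods use few samples and more time. Zhang et al. (2015) allow nonconvex Lipschitz losses. They properly learn $m$-layer networks, under weaker per-neuron norm constraints, in time exponential in $\varepsilon^{-2m}\log(1/\varepsilon)$. Diakonikolas et al. (2019) contrast the two regimes for large-margin halfspaces. We know of no earlier algorithm attaining the intermediate exponents for networks with more than one hidden layer.

Our proof borrows several ideas. Lemma 1 extends the device of Golowich et al. (2020), who replace the upper part of a network by a univariate Lipschitz function. Lemma 2 is nested multilevel Monte Carlo (Giles, 2008; Syed & Wang, 2023), used in the manner of Maurey's sampling argument (Pisier, 1981). The degree count in Lemmas 3 and 4 parallels quantum multilevel algorithms (Blanchet et al., 2025; Sun et al., 2026). Combining sampling with a polynomial correction is familiar from Alman & Williams (2015). The new step is an algebra of functions in which all the coarse parts of a deep network merge into one exponent and are sampled only once. The lower bound uses a standard planted-parity argument (Feldman et al., 2018).

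## 2 Setup

**Data, loss, and learners.** The data are pairs $(y_1,\boldsymbol x_1),\dots,(y_n,\boldsymbol x_n)$ in $\mathbb R\times\mathbb R^d$. Except in Section 3.2, they are i.i.d., and $(y,\boldsymbol x)$ is an independent copy. We write $s_{\boldsymbol x}^{(p)}:=(\mathbb E\|\boldsymbol x\|_2^p)^{1/p}$. The loss $h:\mathbb R\to\mathbb R$ satisfies
$$|h(a)-h(b)|\le c_h|a-b|.\tag{LIP}$$

Learners may be randomized, and $\mathbb E$ includes their randomness. Running time counts real arithmetic operations, comparisons, table look-ups, Gaussian and uniform draws, and evaluations of $h$ and of elementary functions.

**Feedforward networks.** For $B>0$, the class $\mathcal F_B$ consists of all real-valued functions
$$f(\boldsymbol x)=\Theta^\ell\mathfrak a^\ell\big[\Theta^{\ell-1}\cdots\mathfrak a^1[\Theta^0\boldsymbol x]\big],\qquad a_{\rm Lip}^{\ell}\prod_{j=0}^{\ell}\|\Theta^j\|_F\le B,$$
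of any depth $\ell$ and any widths. Each $\mathfrak a^j$ acts coordinatewise through $a_{\rm Lip}$-Lipschitz functions that vanish at zero. These functions may differ between neurons and need not be homogeneous. The class in Theorem 1 of Anonymous (2027) is contained in $\mathcal F_B$ with $B=a_{\rm Lip}^\ell b_{\mathcal M}^{\ell+1}$.

A *unit network* has $a_{\rm Lip}=1$ and $\|\Theta^j\|_F\le1$ for every $j$. Normalize the matrices, and replace each activation $\sigma$ by $\sigma(\alpha\,\cdot)/(\alpha a_{\rm Lip})$, where $\alpha$ is the scale accumulated before it. This shows that
$$\boldsymbol x\mapsto f(\varrho\boldsymbol x)/(B\varrho)\ \text{ is a unit network whenever } f\in\mathcal F_B \text{ and } \varrho>0.\tag{1}$$

**Constants.** The letters $c,C$ denote positive universal constants that may change from line to line. For $\varepsilon\le1/16$, put
$$\Lambda(\varepsilon):=\exp\Big(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big)=\varepsilon^{-o(1)}.$$

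## 3 Main Results

### 3.1 Robust deep learning within a time budget

We state the learning guarantee first. The parameter $k$ selects a point on the tradeoff curve.

**Theorem 1 (Sample–time tradeoff).** *Assume (LIP). Let $\varepsilon\in(0,1/16]$, $k\in[1,1/\varepsilon]$, and $\Lambda=\Lambda(\varepsilon)$. Given $h,c_h,B,\varepsilon,k$, a randomized learner running in time*
$$nd\,\exp\Big(\frac{\Lambda}{\varepsilon^2k}\Big)$$
*returns a predictor $\widehat f$, with $|\widehat f(\boldsymbol x)|\le4B\|\boldsymbol x\|_2$, that has the following property. For every $p>1$ with $s_{\boldsymbol x}^{(p)}<\infty$ and every $f^*\in\mathcal F_B$,*
$$\mathbb E\Big[h\big(y-\widehat f(\boldsymbol x)\big)-h\big(y-f^*(\boldsymbol x)\big)\Big]\le c_hB\,s_{\boldsymbol x}^{(p)}\Big(\varepsilon+\frac{e^{\Lambda k}}{n^{(p-1)/p}}\Big).\tag{2}$$
*One evaluation of $\widehat f$ takes time $d\exp(\Lambda/(\varepsilon^2k))$.*

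The loss difference is at most $5c_hB\|\boldsymbol x\|_2$ in absolute value, so (2) is meaningful for every response distribution. The learner uses neither $p$ nor $s_{\boldsymbol x}^{(p)}$.

**Corollary 1 (Exponents).** *Under the assumptions of Theorem 1, fix $p>1$ and $\theta\in[0,1]$. Expected excess risk $2\varepsilon c_hBs_{\boldsymbol x}^{(p)}$ is attainable with*
$$n\le\exp\big(\varepsilon^{-\theta-o(1)}\big),\qquad T\le d\exp\big(\varepsilon^{-(2-\theta)-o(1)}\big).$$
*The $o(1)$ terms depend only on $\varepsilon$ and $p$.*

**Remark 1 (Bounded depth).** If only networks of depth at most $\ell$ are used as benchmarks, then $\Lambda$ can be replaced by $(\log(1/\varepsilon))^{C(\ell+1)}$.

### 3.2 Oracle inequalities for dependent data

In the sequential setting, the learner sees $\boldsymbol x_t$, predicts $\widehat y_t$, and then sees $y_t$.

**Theorem 2 (Arbitrary sequences).** *With the loss and parameters of Theorem 1, there is a sequential learner that uses time $d\exp(\Lambda/(\varepsilon^2k))$ per round and satisfies, for every fixed data sequence and every $f^*\in\mathcal F_B$,*
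$$\mathbb E\sum_{t=1}^n\Big[h(y_t-\widehat y_t)-h\big(y_t-f^*(\boldsymbol x_t)\big)\Big]\le c_hB\Big(\varepsilon\sum_{t=1}^n\|\boldsymbol x_t\|_2+e^{\Lambda k}\max_{t\le n}\|\boldsymbol x_t\|_2\Big).$$

Now take any data process that is independent of the learner's internal randomness. Conditioning on the data shows that the expected average excess loss obeys (2), with $\max_t(\mathbb E\|\boldsymbol x_t\|_2^p)^{1/p}$ in place of $s_{\boldsymbol x}^{(p)}$.

### 3.3 The dictionary principle

Both theorems rest on an approximation result. After a randomized rounding of its output, every network is represented in a scaled convex hull of one fixed dictionary. The scale determines the sample size, and the size of the dictionary determines the running time.

**Theorem 3 (Dictionary principle).** *Let $\eta=2^{-K}$ for an integer $K\ge4$, and let $k\in[1,1/\eta]$. Put $D=\eta^{-2}$, $\mathcal Z=[-1,1]^D$, and $\mathcal V=\eta\mathbb Z\cap[-1,1]$. There are a family $\mathcal G$ of functions $\mathcal Z\to[-1,1]$ and a number $\rho\ge1$ with*
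$$\log|\mathcal G|\le\frac{\Lambda(\eta)}{\eta^2k},\qquad\log\rho\le\Lambda(\eta)\,k,$$
*for which the following holds. For every unit network $f$ on $\mathbb R^D$, there are functions $\lambda_v\ge0$, $v\in\mathcal V$, such that*
$$\sum_v\lambda_v(z)=1,\qquad\sum_v\lambda_v(z)\,\big|v-f(z/\sqrt D)\big|\le5\eta\qquad(z\in\mathcal Z),$$
*and each $\lambda_v$ is within uniform distance $\eta^3$ of $\rho\,\mathrm{conv}\,\mathcal G$. The whole family can be listed and evaluated at a point in time $\exp(\Lambda(\eta)/(\eta^2k))$.*

For one neuron, the natural approach is to guess its weights coarsely and correct the guess by a polynomial of degree about $k$. Repeating this layer by layer fails, because the degrees multiply and each factor of each monomial requires a new guess.

We instead split every neuron at resolution $k\eta$. Its fine part is expanded in polynomials, scale by scale. Its coarse part stays inside a complex exponential. Multiplying such exponentials adds their exponents, so each monomial ends up with a single exponent, however many layers contributed to it. One guess of about $1/(\eta^2k)$ bits then handles that exponent.

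## 4 Robust Losses in Applications

**Redescending losses.** The losses of Barron (2019) with shape $\alpha\le1$ and scale $\beta$ satisfy (LIP) with $c_h\le1/\beta$ (Anonymous, 2027, Section A.6). Theorem 1 therefore covers the nonconvex Cauchy, Geman–McClure, and Welsch losses. Convexity is unnecessary because the expected loss is linear in the rounding probabilities $\lambda_v$.

**Squared-error evaluation.** The surrogate argument of Anonymous (2027) applies to our learner as well. Train with $h_\tau(u)=u^2-(|u|-\tau)_+^2$. This loss is $2\tau$-Lipschitz, and $0\le u^2-h_\tau(u)\le|u|^q/\tau^{q-2}$ for $q>2$. If $y$ and $\boldsymbol x$ have finite $q$-th moments, then (2) gives
$$\mathbb E\big(y-\widehat f(\boldsymbol x)\big)^2\le\mathbb E\big(y-f^*(\boldsymbol x)\big)^2+2\tau Bs_{\boldsymbol x}^{(2)}\Big(\varepsilon+\frac{e^{\Lambda k}}{\sqrt n}\Big)+\frac{\mathbb E(|y|+4B\|\boldsymbol x\|_2)^q}{\tau^{q-2}}.$$

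## 5 Optimality and limits

We use the statistical-query model of Kearns (1998). An *$(n,T)$-query learner* adaptively chooses at most $T$ functions of $(y,\boldsymbol x)$ with values in $[-1,1]$. For each one, it receives an arbitrary number within $n^{-1/2}$ of its expectation. It may then output any predictor. Thus $n$ represents the sample size and $T$ the running time. Our method fits this model.

**Proposition 1 (Query implementation).** *Take the loss and parameters of Theorem 1, and suppose that $\|\boldsymbol x\|_2\le\varrho$ for a known $\varrho$. If $\log n\ge\Lambda k$ and $\log T\ge\Lambda/(\varepsilon^2k)$, then an $(n,T)$-query learner has expected excess risk at most $\varepsilon c_hB\varrho$ against every $f^*\in\mathcal F_B$.*

Below, the Huber loss is normalized to have threshold and slope one.

**Theorem 4 (Lower bounds).** *Let $T\ge n\ge3$. There are $d\le C\log T$ and $\varrho>0$ with the following property. In each row of the table, every $(n,T)$-query learner has at least the stated expected excess risk for some distribution with $\|\boldsymbol x\|_2=\varrho$, some admissible answers, and some $f^*\in\mathcal F_1$ with one hidden neuron.*

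| | Activation | Loss | Excess risk |
|---|---|---|---|
| (a) | ReLU | $1-\cos$ | $c\varrho/\sqrt{\log n\,\log T}$ |
| (b) | $1-\cos$ | absolute or Huber | $c\varrho/\sqrt{\log n\,\log T}$ |
| (c) | ReLU | absolute or Huber | $c\varrho/\big(\log n\,\sqrt{\log T}\big)$ |

Let $\varepsilon^*(n,T)$ be the infimum of those $\varepsilon$ for which $(n,T)$-query learners can guarantee the risk bound of Proposition 1 for all $d,\varrho,B$ and all losses satisfying (LIP).

**Corollary 2 (The optimal exponent).** *Fix $\alpha\in(0,1]$. If $T\to\infty$ and $(\log T)^\alpha\le\log n\le\log T$, then*
$$\varepsilon^*(n,T)=(\log n\,\log T)^{-1/2+o(1)}.$$

The lower bound uses one neuron, whereas the upper bound covers all of $\mathcal F_B$. In this worst-case sense, depth and width do not change the computational exponents.

We do not prove optimality for each individual loss and activation. In row (c), the bounds differ by a factor of about $\sqrt{\log n}$.

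## 6 Conclusion

A single improper learner competes in expectation with norm-constrained networks of every depth and width, for any given Lipschitz loss, and can exchange samples for time along the curve $\log n\cdot\log(T/d)=\varepsilon^{-2-o(1)}$. It tolerates arbitrary responses, covariates with a finite moment of order $p>1$, and, in sequential form, arbitrary dependence. The exponents are optimal for statistical queries in the worst case over losses and activations. The exact curve for ReLU networks with convex losses remains open, as does the removal of the factor $\Lambda$.

## A Proofs

### A.1 Proof of Theorem 3

Throughout this subsection, $\|\cdot\|$ is the supremum norm on $\mathcal Z$, and $\mathrm{clip}$ is projection onto $[-1,1]$. Set
$$J=\big\lceil\sqrt{K/\log K}\big\rceil,\quad r=\lceil\eta^{-2/J}\rceil,\quad R=Jr,\quad S=6K,\quad s_0=\Big\lfloor\log_2\frac1{\eta k}\Big\rfloor .$$
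Then $J\le K$, $R\le\eta^{-3}$, $0\le s_0\le K$, and $S-2J\ge4K$.

A family has *length* $b$ if its members are indexed by binary strings of length at most $b$. Each such family below consists of explicit formulas with $O(b)$ operations. It can therefore be listed and evaluated in time $e^{Cb}$.

We use twice the Taylor bound
$$\Big|e^{\mathrm ix}-\sum_{\nu<q}\frac{(\mathrm ix)^\nu}{\nu!}\Big|\le\frac{|x|^q}{q!}\le e^{e|x|-q}\qquad(x\in\mathbb R).\tag{3}$$

Let $\mathrm{Lip}$ be the set of $1$-Lipschitz functions on $\mathbb R$ that vanish at zero. Define
$$\mathcal U_0=\mathrm{conv}\{\pm z_1,\dots,\pm z_D\},\qquad\mathcal U_{j+1}=\mathrm{conv}\{\phi\circ u:\phi\in\mathrm{Lip},\ u\in\mathcal U_j\}.$$
These classes are convex, symmetric, increasing in $j$, and bounded by one.

**Lemma 1 (Reducing the depth).** *Let $F(z)=f(z/\sqrt D)$ for a unit network $f$. There are $u_1,\dots,u_R\in\mathcal U_J$ and a function $\Psi:\mathbb R^R\to[-1,1]$, $1$-Lipschitz for the $\ell_1$ norm, such that $\|F-\Psi(u_1,\dots,u_R)\|\le2\eta$.*

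*Proof.* Write $\boldsymbol a_0=z/\sqrt D$ and $\boldsymbol a_{j+1}=\mathfrak a^{j+1}[\Theta^j\boldsymbol a_j]$. We claim that $\langle\boldsymbol c,\boldsymbol a_j\rangle\in\mathcal U_j$ whenever $\|\boldsymbol c\|_2\le1$. For $j=0$, this follows from $\|\boldsymbol c\|_1\le\sqrt D$. If $\boldsymbol w_i$ are the nonzero rows of $\Theta^j$, then
$$\langle\boldsymbol c,\boldsymbol a_{j+1}\rangle=\sum_ic_i\|\boldsymbol w_i\|_2\;\phi_i\big(\langle\boldsymbol w_i/\|\boldsymbol w_i\|_2,\boldsymbol a_j\rangle\big)$$
with $\phi_i\in\mathrm{Lip}$. Since $\sum_i|c_i|\|\boldsymbol w_i\|_2\le1$, the claim follows by induction. If $\ell\le J$, take $u_1=F$ and $\Psi(\boldsymbol\zeta)=\mathrm{clip}(\zeta_1)$.

Otherwise, for $j<J$, let the rows of $V_j$ be the top $r$ right singular vectors of $\Theta^j$, padded with zero rows if necessary. All singular values are at most $1$, and the remaining ones are at most $r^{-1/2}$. Hence
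$$\|\Theta^j\boldsymbol v\|_2\le\|V_j\boldsymbol v\|_1+r^{-1/2}\|\boldsymbol v\|_2 .$$
Let $\boldsymbol u=(V_j\boldsymbol a_j)_{j<J}$, whose $R$ coordinates lie in $\mathcal U_J$. The output $F$ is a $1$-Lipschitz function of $\boldsymbol a_J$, and $r^{-J/2}\le\eta$. Iterating the last inequality therefore gives
$$|F(z)-F(z')|\le\|\boldsymbol u(z)-\boldsymbol u(z')\|_1+2\eta .$$
Take $\Psi(\boldsymbol\zeta)=\mathrm{clip}\big(\inf_{z'}\{F(z')+\|\boldsymbol\zeta-\boldsymbol u(z')\|_1\}\big)$. ∎

**The coarse scales.** Put $\delta=2^{-S}/(13(S+1))$. We begin with a telescoping estimate. Let $L\le S$. Suppose that $v$ and the random functions $\widehat v_0,\dots,\widehat v_L$ take values in $[-1,1]$ and satisfy
$$\mathbb P\big(|\widehat v_s(z)-v(z)|>2\cdot2^{-s}\big)\le\delta\qquad\text{for all }z\text{ and }s.$$
Set $\widehat v_{-1}=0$ and $\varphi_s=\mathrm{clip}\big(2^s(\widehat v_s-\widehat v_{s-1})/6\big)$. Fix $z$. Outside an event of probability $(S+1)\delta$, no clipping occurs, and $6\sum_s2^{-s}\varphi_s=\widehat v_L$ is within $2\cdot2^{-L}$ of $v$. On that event, the error is at most $13$. Thus
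$$\Big\|v-6\sum_{s=0}^L2^{-s}\,\mathbb E\varphi_s\Big\|\le3\cdot2^{-L}.\tag{4}$$

**Lemma 2 (Multilevel sampling).** *Let $A_j=(CS^3)^{j+1}$. For $0\le j\le J$ and $0\le s\le S-2j$, there is a family $\mathcal N_{j,s}$ of functions $\mathcal Z\to[-1,1]$, of length $A_j4^s$, with the following property. Every $u\in\mathcal U_j$ admits a random $\widehat u_s\in\mathcal N_{j,s}$ such that*
$$\mathbb P\big(|\widehat u_s(z)-u(z)|>2^{-s}\big)\le\delta\qquad\text{for every }z.$$

*Proof.* For $j=0$, write $u$ as the expectation of a random signed coordinate, and average $\lceil2\cdot4^s\log(2/\delta)\rceil$ independent copies. Theorem 5 gives the accuracy. The average is described by at most $CS^24^s$ bits.

Now let $u\in\mathcal U_{j+1}$, fix a level $t\le S-2j-2$, and put $L=t+2$. Write $u=\mathbb Ev$, where $v=\phi\circ u'$ is random, $\phi\in\mathrm{Lip}$, and $u'\in\mathcal U_j$.

On $[-1,1]$, approximate $\phi$ by a function $\phi_s$ that vanishes at zero and has slope $\pm1$ on each interval of the grid of mesh $2^{-s-1}$. Move outward from zero, always stepping toward the next grid value of $\phi$. The error is then at most $2^{-s-1}$ on the grid and at most $2^{-s}$ everywhere. The function $\phi_s$ is described by $2^{s+2}$ bits.

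Conditionally on $v$, the functions $\widehat v_s=\phi_s\circ\widehat u'_s$ satisfy the hypothesis of (4). Averaging over $v$ gives (4) with $u$ in place of $v$. Put $M=\lceil72(S+1)\log(2/\delta)\rceil$ and $m_s=M4^{L-s}$. Take mutually independent copies $\varphi_{s,i}$ of $\varphi_s$, each with a fresh $v$, and define
$$\widehat u_t=\mathrm{clip}\Big(\sum_{s=0}^L\frac{6\cdot2^{-s}}{m_s}\sum_{i=1}^{m_s}\varphi_{s,i}\Big).$$
The squared coefficients sum to $36(L+1)4^{-L}/M$. By Theorem 5, the inner sum deviates from its mean by more than $2^{-L}$ with probability at most $\delta$. Otherwise, the total error is at most $4\cdot2^{-L}=2^{-t}$.

Let $\mathcal N_{j+1,t}$ contain all formulas of this form. Each $\varphi_{s,i}$ needs at most $2(A_j4^s+2^{s+2})\le10A_j4^s$ bits. The total is at most $10(L+1)MA_j4^L\le CS^3A_j4^t$. ∎

Put $A=A_J$ and $\mathcal N_{J,-1}=\{0\}$. For $0\le s\le s_0$, let $\mathcal D_s$ consist of the signed coordinates and all functions
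$$\pm\,\mathrm{clip}\big(2^s(g-g')/6\big),\qquad g\in\mathcal N_{J,s},\quad g'\in\mathcal N_{J,s-1}.$$
This family has length $CA4^s$. Define the Minkowski sum
$$\mathcal L=\sum_{s=0}^{s_0}2^{-s}\,\mathrm{conv}\,\mathcal D_s .$$
It is convex and symmetric, and it contains $\mathcal U_0$. By Lemma 2 and (4), every $u\in\mathcal U_J$ has a *coarse part* $u^\circ$ satisfying
$$u^\circ\in6\mathcal L,\qquad\|u-u^\circ\|\le3\cdot2^{-s_0}.\tag{5}$$

**The fine scales.** For $m\ge0$, let $\mathcal T(m)$ be the set of finite sums
$$\sum_ac_a\,e^{\mathrm i\Phi_a}\,g_{a,1}\cdots g_{a,n_a},\qquad\sum_a|c_a|\le e^m,\quad\Phi_a\in m2^{s_0}\mathcal L,\quad n_a\le m,\quad g_{a,i}\in\mathcal L,$$
with complex coefficients $c_a$. These sets increase with $m$. They are absolutely convex and closed under conjugation, hence under taking real parts. Convexity of $\mathcal L$ gives
$$\mathcal T(m)\,\mathcal T(m')\subset\mathcal T(m+m'),\qquad e^b\,\mathcal T(m)\subset\mathcal T(m+b)\quad(b\ge0).\tag{6}$$

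Let $H\ge1$ and $s_0\le L\le S$. Call $u\in\mathcal U_J$ *$(H,L)$-resolved* if, for every integer $s\in[s_0,L]$, there is a real-valued $P_s\in\mathcal T(H2^{s-s_0})$ with $\|u-P_s\|\le2^{-s}$.

**Lemma 3 (Randomized rounding).** *Let $u$ be $(H,L)$-resolved. There are a grid $\Gamma\subset[-\pi,\pi)$ of at most $e^{CS}$ points and functions $\kappa_\zeta\ge0$, $\zeta\in\Gamma$, such that*
$$\sum_\zeta\kappa_\zeta=1,\qquad\sum_\zeta\kappa_\zeta\,|\zeta-u|\le2\cdot2^{-L}.$$
*For every $b\ge S$, each $\kappa_\zeta$ is within $e^{-b}$ of a real element of $\mathcal T(CS^2bH2^{L-s_0})$.*

*Proof.* Let $N=C_1S2^L$ for a large universal integer $C_1$, and let $\Gamma=\{-\pi+2\pi j/N:0\le j<N\}$. We use the Fejér kernel
$$\mathsf F(x)=\Big(\frac{\sin(Nx/2)}{N\sin(x/2)}\Big)^2=\sum_{|\omega|<N}\frac{N-|\omega|}{N^2}\,e^{\mathrm i\omega x}.$$
Its coefficients are nonnegative and sum to one, and $\sum_{\zeta\in\Gamma}\mathsf F(x-\zeta)=1$. For $|x|\le2$ and $\zeta\in\Gamma$, we have $|\sin((x-\zeta)/2)|\ge c|x-\zeta|$. Hence $\mathsf F(x-\zeta)\le\min\{1,C(N|x-\zeta|)^{-2}\}$, and
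$$\sum_\zeta\mathsf F(x-\zeta)\,|x-\zeta|\le\frac{C\log N}{N}\le2^{-L}.$$
Since $\|P_L\|\le2$, the functions $\kappa_\zeta=\mathsf F(P_L-\zeta)$ have the first two properties.

By absolute convexity, it remains to approximate $e^{\mathrm i\omega P_L}$ for $|\omega|<N$. Set $P_{s_0-1}=u^\circ$, which lies in $\mathcal T(2)$, and $\Delta_s=P_s-P_{s-1}$. By (5) and (6),
$$\|\Delta_s\|\le4\cdot2^{-s},\qquad\omega\Delta_s\in\mathcal T(CSH2^{s-s_0}).$$
Now factor
$$e^{\mathrm i\omega P_L}=e^{\mathrm i\omega u^\circ}\prod_{s=s_0}^Le^{\mathrm i\omega\Delta_s}.$$
The first factor already belongs to $\mathcal T(6N2^{-s_0})$, and we leave it unchanged. Replace factor $s$ by its Taylor polynomial with $q_s=\lceil Cb2^{L-s}\rceil$ terms. Since $\|\omega\Delta_s\|\le4C_1S2^{L-s}$, inequality (3) bounds each error by $e^{-b}/(2(S+1))$. The original factors have modulus one, so the product changes by at most $e^{-b}$.

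By (6), the $s$-th Taylor polynomial belongs to
$$\mathcal T\big(1+q_s\,CSH2^{s-s_0}\big)\subset\mathcal T\big(CSbH2^{L-s_0}\big).$$
There are at most $S+1$ such factors. One more application of (6) completes the proof. ∎

**Lemma 4 (Passing through the layers).** *For $0\le j\le J$, every $u\in\mathcal U_j$ is $(H_j,S-2j)$-resolved, where $H_j=(CS^3)^j$.*

*Proof.* For $j=0$, take $P_s=u\in\mathcal L\subset\mathcal T(1)$. By convexity, the induction step only needs to treat $\phi\circ u$ with $u\in\mathcal U_j$ and $\phi\in\mathrm{Lip}$.

Fix $t\in[s_0,S-2j-2]$, and apply Lemma 3 to $u$ with $L=t+2$. Then
$$\Big\|\phi\circ u-\sum_\zeta\phi(\zeta)\kappa_\zeta\Big\|\le2\cdot2^{-L},\qquad\sum_\zeta|\phi(\zeta)|\le e^{CS}.$$
Replace each $\kappa_\zeta$ by its approximant, with $b$ a sufficiently large multiple of $S$. This adds an error of at most $2^{-L}$, so the total error is at most $2^{-t}$. By (6), the resulting function belongs to $\mathcal T(CS^3H_j2^{t-s_0})$. ∎

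**Sampling the exponent.** Each term of an element of $\mathcal T(m)$ has a single exponent. We now replace that exponent by one with a short description.

**Lemma 5 (A finite dictionary).** *For every integer $m\ge1$, there is a symmetric family $\mathcal G$ of functions $\mathcal Z\to[-1,1]$, of length $CSmA4^{s_0}$, such that every real element of $\mathcal T(m)$ is within $e^{-m}$ of $\rho\,\mathrm{conv}\,\mathcal G$, where*
$$\log\rho\le CSm\log(4m2^{s_0}).$$

*Proof.* Let $\mathcal D=\bigcup_s\mathcal D_s$, so that $\mathcal L\subset2\,\mathrm{conv}\,\mathcal D$. Put $q=4m(S+1)+3m+1$. Consider all functions
$$\widehat\Phi=\sum_{s=0}^{s_0}2^{s-s_0}\sum_{i=1}^{m4^{s_0-s}}\varphi_{s,i},\qquad\varphi_{s,i}\in\mathcal D_s.\tag{7}$$
Let $\mathcal G$ consist of $\pm\cos\widehat\Phi$ and $\pm\sin\widehat\Phi$, multiplied by at most $q+m$ members of $\mathcal D$. Each level of (7) takes $CmA4^{s_0}$ bits, and each extra factor takes $CA4^{s_0}$ bits. This gives the stated length.

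Let $\Phi\in m2^{s_0}\mathcal L$. Write $\Phi=m\sum_s2^{s_0-s}\,\mathbb E\varphi_s$ with random $\varphi_s\in\mathcal D_s$, and use independent copies in (7). Then $Z=\Phi-\widehat\Phi$ is centered at every $z$. The squared coefficients in (7) sum to $m(s_0+1)$, so Theorem 5 gives $\mathbb Ee^{e|Z(z)|}\le2e^{4m(S+1)}$. By (3),
$$\Big\|e^{\mathrm i\Phi}-\mathbb E\Big[e^{\mathrm i\widehat\Phi}\sum_{\nu<q}\frac{(\mathrm iZ)^\nu}{\nu!}\Big]\Big\|\le e^{-3m}.$$

Every realization of $\widehat\Phi$ lies in $m2^{s_0}\mathcal L$. Hence $Z\in W\,\mathrm{conv}\,\mathcal D$ with $W=4m2^{s_0}$. The expectation above is therefore a linear combination of functions $e^{\mathrm i\widehat\Phi}$ times fewer than $q$ members of $\mathcal D$. The absolute values of its coefficients sum to at most $eW^q$.

Apply this approximation to each term of a real element of $\mathcal T(m)$, and expand the at most $m$ factors from $\mathcal L$. The error and the coefficient sum both grow by a factor of at most $(2e)^m$. Taking real parts proves the lemma with $\rho=2e(2e)^mW^q$. ∎

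*Proof of Theorem 3.* Take $u_1,\dots,u_R$ and $\Psi$ from Lemma 1. Put $L=\lceil\log_2(R/\eta)\rceil$, so that $s_0\le L\le4K\le S-2J$. By Lemma 4, each $u_a$ is $(H_J,L)$-resolved. Let $\kappa^{(a)}_\zeta$ be its rounding functions from Lemma 3.

For $\boldsymbol\zeta\in\Gamma^R$, let $v(\boldsymbol\zeta)$ be a point of $\mathcal V$ nearest to $\Psi(\boldsymbol\zeta)$. Define
$$\lambda_v=\sum_{\boldsymbol\zeta:\,v(\boldsymbol\zeta)=v}\ \prod_{a=1}^R\kappa^{(a)}_{\zeta_a}.$$
These functions are nonnegative and sum to one. Moreover,
$$\sum_v\lambda_v|v-F|\le\eta+2R\,2^{-L}+2\eta\le5\eta .$$

Replace every factor by its approximant from Lemma 3, with $b$ a sufficiently large multiple of $RS$. Each product changes by at most $2Re^{-b}$, and there are at most $e^{CRS}$ products. Thus $\lambda_v$ is within $\eta^3/2$ of a real element of $\mathcal T(m)$, where
$$m=\big\lceil CR^2S^3H_J2^{L-s_0}\big\rceil\le CR^3S^3H_J\,k .$$
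Here we used $2^{L-s_0}\le4Rk$. Apply Lemma 5 with this $m$, which does not depend on $f$. Since $m\ge S$, the additional error is at most $\eta^3/2$.

By the choice of $J$,
$$\log(RSH_JA)\le C(K/J+J\log K)\le C\sqrt{K\log K}.$$
Also, $4^{s_0}\le(\eta k)^{-2}$ and $\log(4m2^{s_0})\le CK$. Consequently $\mathcal G$ has length at most $\Lambda(\eta)/(\eta^2k)$, and $\log\rho\le\Lambda(\eta)k$. Enlarging the constant in $\Lambda$ gives the bounds on cardinality and time. ∎

For Remark 1, suppose first that $\ell\le K$. Then $F\in\mathcal U_\ell$, and the same proof applies with $J=\ell$ and $R=1$. If $\ell>K$, the general bound is already smaller.

### A.2 Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 2.* Choose $\eta=2^{-K}\in(\varepsilon/64,\varepsilon/32]$, and take $D,\mathcal V,\mathcal G,\rho$ from Theorem 3. If $\boldsymbol x_t=0$, predict $0=f^*(0)$. For each $\varrho\in\{2^j:j\in\mathbb Z\}$, run a separate copy of the following procedure on the rounds with $\varrho/2<\|\boldsymbol x_t\|_2\le\varrho$. A copy is initialized when it is first needed.

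*Reducing the dimension.* Put $\bar{\boldsymbol x}=\boldsymbol x/\varrho$. Let $\bar f$ be the unit network obtained from $f^*$ in (1), and let $\Theta$ be its first matrix. Draw independent $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_D\sim N(0,I_d)$ once. Define
$$z_a=\|\bar{\boldsymbol x}\|_2\,\mathrm{sign}\langle\boldsymbol\gamma_a,\bar{\boldsymbol x}\rangle,\qquad M=\sqrt{\frac{\pi}{2D}}\,[\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_D].$$
The vector $Mz/\sqrt D$ is an average of $D$ independent vectors with mean $\bar{\boldsymbol x}$. Hence
$$\mathbb E\big\|\Theta(Mz/\sqrt D-\bar{\boldsymbol x})\big\|_2^2\le\frac{\pi}{2D}.$$
Furthermore, $\|\Theta M\|_F^2$ has mean at most $\pi/2$ and variance at most $\pi^2/(2D)$. By Chebyshev's inequality, $\mathbb P(\|\Theta M\|_F>2)\le\eta^2$.

Set $\widetilde f=\frac12\bar f(M\,\cdot)$ if $\|\Theta M\|_F\le2$, and $\widetilde f=0$ otherwise. By (1), $\widetilde f$ is a unit network. Since $\bar f$ is a $1$-Lipschitz function of $\Theta\bar{\boldsymbol x}$, every fixed $\bar{\boldsymbol x}$ in the unit ball satisfies
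$$\mathbb E\big|\widetilde f(z/\sqrt D)-\tfrac12\bar f(\bar{\boldsymbol x})\big|\le\eta.\tag{8}$$
The learner only computes $z$. The network $\widetilde f$ is used in the analysis alone.

*Making the loss convex.* Predictions have the form $2B\varrho v$ with $v\in\mathcal V$. Their normalized cost is
$$c_t(v)=\frac{h(y_t-2B\varrho v)-h(y_t)}{2c_hB\varrho}.$$
This function is $1$-Lipschitz and vanishes at zero. Let $Q=|\mathcal V|\le3/\eta$, and view $c_t$ also as a vector in $\mathbb R^{\mathcal V}$, of norm at most $\sqrt Q$. Let $\Pi$ be Euclidean projection onto the probability simplex. Following the distance-penalty idea of Cutkosky & Orabona (2018), define
$$\psi_t(\boldsymbol\mu)=\langle c_t,\boldsymbol\mu\rangle+\sqrt Q\,\|\boldsymbol\mu-\Pi\boldsymbol\mu\|_2 .$$
This function is convex and $2\sqrt Q$-Lipschitz. It satisfies $\langle c_t,\Pi\boldsymbol\mu\rangle\le\psi_t(\boldsymbol\mu)$, with equality on the simplex.

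*The update.* There is one expert for each $(v,g)\in\mathcal V\times\mathcal G$. In round $t$, it proposes the vector $Q\rho\,g(z_t)\boldsymbol e_v$. Let $\boldsymbol\mu_t$ be the weighted average of the proposals. Draw $v_t$ from $\Pi\boldsymbol\mu_t$, and predict $\widehat y_t=2B\varrho v_t$.

After seeing $y_t$, charge each expert the inner product of its proposal with a subgradient of $\psi_t$ at $\boldsymbol\mu_t$. The charges are bounded in absolute value by $G=2Q^{3/2}\rho$. Update by exponential weights with rate $\eta/G^2$. By Theorem 3, a round takes the asserted time.

*The regret.* Apply Theorem 3 to $\widetilde f$. Let $\mu_v^*\in\rho\,\mathrm{conv}\,\mathcal G$ approximate $\lambda_v$. The vector-valued function $\boldsymbol\mu^*=(\mu^*_v)_v$ is a fixed convex combination of the experts, and
$$\psi_t(\boldsymbol\mu^*(z_t))\le\langle c_t,\boldsymbol\lambda(z_t)\rangle+2Q\eta^3\le c_t\big(\widetilde f(z_t/\sqrt D)\big)+6\eta .$$
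Suppose that this copy handles $n_\varrho$ rounds. Convexity, Theorem 6, and (8) give, summing over those rounds,
$$\mathbb E\sum_t\Big[c_t(v_t)-c_t\big(\tfrac12\bar f(\bar{\boldsymbol x}_t)\big)\Big]\le8\eta\,n_\varrho+N_0,\qquad N_0:=\frac{G^2\log(Q|\mathcal G|)}{\eta}.\tag{9}$$

Multiply by $2c_hB\varrho$ and sum over the copies that are used. We have $\varrho\le2\|\boldsymbol x_t\|_2$ in each round, and the values of $\varrho$ that occur sum to at most $4\max_t\|\boldsymbol x_t\|_2$. The regret is therefore at most
$$c_hB\Big(32\eta\sum_t\|\boldsymbol x_t\|_2+8N_0\max_t\|\boldsymbol x_t\|_2\Big).$$
Finally, $32\eta\le\varepsilon$, and $8N_0\le e^{\Lambda k}$ once the constant in $\Lambda$ is enlarged. ∎

*Proof of Theorem 1.* Draw $t$ uniformly from $\{1,\dots,n\}$, and return the prediction rule held by the sequential learner before round $t$. Fixing one uniform random number for its final draw turns this rule into a function $\widehat f$. It satisfies $|\widehat f(\boldsymbol x)|\le4B\|\boldsymbol x\|_2$.

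The rule held before round $t$ is independent of $(y_t,\boldsymbol x_t)$. The left side of (2) is therefore the expected regret divided by $n$. Apply Theorem 2 together with $\mathbb E\|\boldsymbol x\|_2\le s_{\boldsymbol x}^{(p)}$ and $\mathbb E\max_t\|\boldsymbol x_t\|_2\le n^{1/p}s_{\boldsymbol x}^{(p)}$. ∎

*Proof of Corollary 1.* Take $k=\varepsilon^{-\theta}$ and $n=\lceil(e^{\Lambda k}/\varepsilon)^{p/(p-1)}\rceil$. Since $\theta\le2-\theta$, the factor $n$ is absorbed in the time bound. ∎

### A.3 Proofs of the optimality results

*Proof of Proposition 1.* Use one copy of the procedure above, with the given $\varrho$. In each step, replace every expert's charge by a query estimate of its expectation, clipped to $[-G,G]$. A step takes $Q|\mathcal G|$ queries. If $n^{-1/2}\le\eta/G$, the estimates are accurate to within $\eta$, which adds $2\eta$ per step to (9).

Run $\lceil N_0/\eta\rceil$ steps and return a uniformly chosen iterate. Its expected excess risk is at most $2c_hB\varrho\cdot11\eta\le\varepsilon c_hB\varrho$. The stated conditions on $n$ and $T$ suffice, by Theorem 3 and $k\le1/(\varepsilon^2k)$. ∎

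*Proof of Theorem 4.* Let $C_0$ be a sufficiently large even integer, and set
$$k=2\lceil\log n\rceil+C_0,\quad q=2+\Big\lceil\frac{2\log T}{k}\Big\rceil,\quad b=55q,\quad d=kb,\quad\varrho=\pi\sqrt{kd}.$$
Then $k\le C\log n$, $d\le C\log T$, and $\varrho\le C\sqrt{\log n\log T}$. It suffices to prove an excess risk of $1/2$ in (a) and (b), and of $1/(2\sqrt k)$ in (c).

Let $I$ be uniform on $\{1,\dots,b\}^k$. For a hidden vector $\xi\in\{\pm1\}^{k\times b}$, put
$$\boldsymbol x=\frac{\varrho}{\sqrt k}\sum_{a=1}^k\boldsymbol e_{(a,I_a)},\qquad\chi=\prod_{a=1}^k\xi_{a,I_a}.$$
The response will be a function of $\chi$. We bound the excess risk on average over a uniformly random $\xi$.

*What the queries reveal.* For a fixed function $g(\boldsymbol x)\in[-1,1]$, the quantity $X_g(\xi)=\mathbb E_I[g\chi]$ is a polynomial of degree at most $k$ in $\xi$, with $\|X_g\|_2\le b^{-k/2}$. Theorem 7 gives $\|X_g\|_q\le(q/b)^{k/2}\le e^{-2k}$. Hence
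$$\mathbb P_\xi\big(|X_g|>e^{-k}\big)\le e^{-kq}.$$

Every query can be written as $g_0(\boldsymbol x)+\chi g_1(\boldsymbol x)$ with $|g_1|\le1$. Answer $\mathbb Eg_0$ whenever this is admissible, and give the true expectation otherwise.

Fix the learner's randomness, and consider its run when every answer is $\mathbb Eg_0$. The queries and output of that run do not depend on $\xi$. Since $e^{-k}\le n^{-1/2}$, it coincides with the actual run except with probability $Te^{-kq}\le e^{-kq/2}$. Thus any $[-1,1]$-valued function $\widehat g$ determined by the output satisfies
$$\mathbb E|X_{\widehat g}|\le\beta:=b^{-k/2}+e^{-kq/2}.$$
For $C_0$ large enough, $(2\varrho+1)\beta\le1/(2\sqrt k)$ for all $q\ge2$.

Let $\boldsymbol w=(\boldsymbol 1-\xi)/(2\sqrt d)$. Then $\|\boldsymbol w\|_2\le1$, $\langle\boldsymbol w,\boldsymbol x\rangle\ge0$, and $\cos\langle\boldsymbol w,\boldsymbol x\rangle=\chi$.

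*Case (a).* Choose $y\in\{0,\pi\}$ with $\cos y=\chi$, so that $h(y-v)=1-\chi\cos v$. The network $\langle\boldsymbol w,\boldsymbol x\rangle_+$ has risk zero. The learner's expected risk is at least $1-\beta\ge1/2$.

*Cases (b) and (c).* Put $Y=2\varrho$ and $y=Y\chi$. Then
$$h(y-v)=\frac{h(Y-v)+h(-Y-v)}2+\chi\,\frac{h(Y-v)-h(-Y-v)}2 .$$
The first fraction is at least $h(Y)$, because $h$ is even and convex. The second has absolute value at most $Y$. The learner's expected risk is therefore at least $h(Y)-Y\beta$. For $|v|\le Y-1$, the loss equals $h(Y)-\chi v$.

In (b), take $f^*=-(1-\cos\langle\boldsymbol w,\boldsymbol x\rangle)=\chi-1$. Averaged over $\xi$, we have $\mathbb E[\chi f^*]=1$. The excess risk is at least $1-Y\beta\ge1/2$.

In (c), take $f^*=\pm\langle\xi/\sqrt d,\boldsymbol x\rangle_+=\pm\pi\Sigma_+$, where $\Sigma=\sum_a\xi_{a,I_a}$. Note that $|f^*|\le\varrho\le Y-1$. Let $\Sigma'$ and $\chi'$ be the sum and product of the first $k-2$ signs. Averaging over the last two signs, and using that $\Sigma'$ is even, gives
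$$\mathbb E[\chi\Sigma_+]=\tfrac14\mathbb E\big[\chi'\big((\Sigma'+2)_+-2\Sigma'_++(\Sigma'-2)_+\big)\big]=\tfrac12(-1)^{k/2-1}\,\mathbb P(\Sigma'=0).$$
Since $\mathbb P(\Sigma'=0)\ge1/\sqrt{2k}$, the appropriate sign yields $\mathbb E[\chi f^*]\ge1/\sqrt k$. The excess risk is at least $1/(2\sqrt k)$. ∎

*Proof of Corollary 2.* The lower bound is Theorem 4(a). For the upper bound, put $P=\log n\log T$ and $\Lambda'=\Lambda(P^{-1/2})=P^{o(1)}$. Choose $\varepsilon=\Lambda'/\sqrt P$ and $k=\log n/\Lambda'$. For large $T$, we have $\varepsilon\le1/16$, $1\le k\le1/\varepsilon$, and $\Lambda(\varepsilon)\le\Lambda'$. Both conditions of Proposition 1 then hold. ∎

## B Classical Results

**Theorem 5 (Hoeffding, 1963).** *Let $X_i$ be independent with $|X_i|\le a_i$. Put $v=\sum_ia_i^2$ and $Z=\sum_i(X_i-\mathbb EX_i)$. Then $\mathbb Ee^{tZ}\le e^{t^2v/2}$ for all real $t$, and $\mathbb P(|Z|>x)\le2e^{-x^2/(2v)}$ for all $x>0$.*

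**Theorem 6 (Exponential weights; Cesa-Bianchi & Lugosi, 2006, Theorem 2.2, rescaled).** *Suppose that $N$ experts receive arbitrary charges in $[-G,G]$ over $n$ rounds. In each round, weight every expert proportionally to $e^{-\beta x}$, where $x$ is its total past charge and $\beta>0$. Then the sum of the weighted average charges exceeds the total charge of any fixed convex combination of experts by at most $\beta^{-1}\log N+\beta G^2n/2$.*

**Theorem 7 (Bonami's inequality; O'Donnell, 2014, Theorem 9.21).** *If $X$ is a polynomial of degree at most $k$ in independent uniform signs and $q\ge2$, then $\|X\|_q\le(q-1)^{k/2}\|X\|_2$.*
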